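# The critical growth exponent for adaptive finite elements in semilinear optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the nonlinearity of a monotone semilinear optimal control problem may grow before the standard residual estimator, and the adaptive loop that it drives, can fail on shape-regular meshes. Near a stationary control satisfying the second order sufficient condition, the estimator is reliable for every growth. It is efficient up to oscillation, and the loop converges to the set of stationary points, for every growth in two dimensions and for growth of order $m\le5$ in three dimensions. The exponent five is sharp. For every $m>5$ and every uniform Kuhn mesh of the cube with an interior vertex, we construct a space-dependent nonlinearity of order $m$ for which the loop, with longest edge bisection, diverges: the discrete states and the estimator blow up, and the error stays away from zero. The same happens for $c(x)\sinh y$ with a suitable smooth $c\ge0$, and for the state equation without control. For $m>5$ the efficiency constant is $O(h_{\min}^{-(m-5)/4})$, and this exponent is also sharp.

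## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. Given $\nu>0$, $y_\Omega\in L^2(\Omega)$, and real numbers $\mathtt a<\mathtt b$, we consider the minimization of

$$J(y,u)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to

$$-\Delta y+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

and to $u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\}$. The function $a$ is nondecreasing in $y$. Since the states are uniformly bounded, it is customary to impose no growth condition on $a$.

A posteriori estimates for this problem go back to Liu and Yan [13]. Allendes, Fuica, Otárola, and Quero [1] introduced a residual estimator $\mathcal E_{ocp}$ for piecewise linear states and piecewise constant controls. They stated its reliability and efficiency without a growth condition, and ran the resulting adaptive loop in three dimensions with nonlinearities that include $\sinh$. Their proofs evaluate local Lipschitz constants of $a$ and $\partial a/\partial y$ at the discrete state. The constants therefore depend on its maximum norm, which is not estimated there.

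For the state equation alone, this difficulty has mainly been handled in two ways. One is to impose mesh conditions that give discrete maximum norm bounds, as was done for the Poisson–Boltzmann equation in [5, 9]. The other is to restrict the growth. Bank, Holst, Szypowski, and Zhu [2] proved a priori estimates up to the Sobolev exponent, which is five when $d=3$. In that dimension, Becker, Brunner, Innerberger, Melenk, and Praetorius [3] obtained convergence of a goal-oriented adaptive method up to order five, and optimal rates up to order three; see also [4].

These restrictions might appear to be technical. Kraus, Nakov, and Repin [11] proved a Céa-type estimate for $\sinh$ without either of them. For the Poisson problem, maximum marking converges [14] and is even rate optimal [12]. We thus ask: *how much growth do the estimator and the adaptive loop of [1] tolerate?* On shape-regular meshes, and with exact integration, the answer is as follows.

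* **Reliability** holds for every growth, provided that the discrete control is $L^2$-close to a stationary control satisfying the second order sufficient condition (Theorem 5.2).
* **Efficiency**, up to oscillation, and **convergence** to the set of stationary points hold for every growth if $d=2$, and for growth of order $m\le5$ if $d=3$ (Theorems 6.1 and 7.1).
* **Both can fail for every $m>5$** when $d=3$, and also for $c(x)\sinh y$ with smooth $c\ge0$ (Theorem 8.1). In particular, the efficiency estimate of [1, section 6] needs an additional hypothesis. The worst blow-up rate of the efficiency constant has exponent $(m-5)/4$.

The third item is our main result. To our knowledge, it gives the first example in which the standard adaptive method diverges for a monotone semilinear equation with a locally Lipschitz nonlinearity. It covers maximum and Dörfler marking, and all the stiffness matrices that occur are M-matrices. The blow-up is produced by the absorption term itself. The nonlinearity depends on $x$ and is built for the given initial mesh, which may be arbitrarily fine, and the given marking parameter.

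Section 2 fixes notation. Sections 3 and 4 treat the state equation and the control problem. Reliability, efficiency, and convergence are proved in sections 5, 6, and 7. Section 8 contains the counterexamples and can be read directly after the description of the algorithm in section 7.

## 2. Notation and assumptions

### 2.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. We abbreviate $a_y=\partial a/\partial y$ and $a(v)=a(\cdot,v)$, and set $s_\pm=\max\{\pm s,0\}$. Constants hidden in $\lesssim$ and $\approx$ may depend on the data and on shape regularity. They depend neither on the mesh in any other way nor on the discrete solution.

### 2.2. Assumptions

The hypotheses of [1] are in force throughout:

* **(A.1)** $a$ is a Carathéodory function, $C^2$ in its second argument, and $a(\cdot,0)\in L^2(\Omega)$.
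* **(A.2)** $a_y\ge0$.
* **(A.3)** $a_y$ and $a_{yy}$ are bounded on $\Omega\times[-R,R]$ for each $R>0$.

We say that $a$ has *growth of order* $m\geq1$ if $a_y(x,s)\le C(1+|s|)^{m-1}$. This is assumed only where stated.

## 3. Semilinear problem

### 3.1. Weak formulation and finite element discretization

For $u\in L^2(\Omega)$, problem (1.2) has a unique weak solution $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$, which is bounded in both norms uniformly over $\mathbb U_{ad}$ [17, Chapter 4].

Let $\mathscr T$ belong to a uniformly shape-regular family of conforming simplicial meshes. We set $h|_T=h_T=\operatorname{diam}T$ and $h_{\min}=\min_Th_T$. The unions of the elements touching a vertex $z$ or an element $T$ are denoted by $\omega_z$ and $\omega_T$. Let $\mathbb V(\mathscr T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. The discrete state associated with $u\in\mathbb U_{ad}$ is the unique $y_{\mathscr T}\in\mathbb V(\mathscr T)$ such that

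$$(\nabla y_{\mathscr T},\nabla v)+(a(y_{\mathscr T}),v)=(u,v)\qquad\forall v\in\mathbb V(\mathscr T).\tag{3.1}$$

Monotonicity gives $\|\nabla y_{\mathscr T}\|\le C_\Omega\|u-a(0)\|$.

Let $I:H_0^1(\Omega)\to\mathbb V(\mathscr T)$ be the projection of Scott–Zhang type [15] that uses averages over elements at interior vertices. It is stable in $L^\infty$, $H_0^1$, and $W_0^{1,3}$. With

$$\beta_T(v):=h_T^{-1}\|v-Iv\|_T+\|\nabla(v-Iv)\|_T,$$

it satisfies

$$\beta_T(v)\lesssim\|\nabla(v-v_{\mathscr T})\|_{\omega_T}\qquad\forall v_{\mathscr T}\in\mathbb V(\mathscr T).\tag{3.2}$$

In two dimensions the discrete states are always bounded. The proof combines Stampacchia's truncation with Widman's hole-filling device. For discrete De Giorgi theory under angle conditions, see [7].

**Lemma 3.1 (boundedness in the plane).** *If $d=2$, then $\|y_{\mathscr T}\|_{L^\infty(\Omega)}\lesssim1$.*

*Proof.* Let $A_k$ be the union of the elements on which $\max y_{\mathscr T}>k$, and let $E(k)=\|\nabla y_{\mathscr T}\|_{A_k}^2$. As $d=2$, the oscillation of $y_{\mathscr T}$ on each such element is at most $C_1E(k)^{1/2}$. Hence $y_{\mathscr T}\ge0$ on $A_k$ whenever $k\ge k_0:=C_1\|\nabla y_{\mathscr T}\|$.

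For such $k$, let $v_k\in\mathbb V(\mathscr T)$ have nodal values $(y_{\mathscr T}-k)_+$. It is nonnegative and supported in $A_k$, and $|\nabla v_k|\lesssim|\nabla y_{\mathscr T}|$. Thus

$$\|v_k\|\lesssim\|\nabla v_k\|_{L^1(\Omega)}\lesssim|A_k|^{1/2}E(k)^{1/2}.$$

If $E(k)=0$, then $y_{\mathscr T}\le k$. Otherwise put $k'=k+LE(k)^{1/2}$ with $L\ge2C_1$. On $A_{k'}$ we have $v_k=y_{\mathscr T}-k\ge\frac L2E(k)^{1/2}$, so $|A_{k'}|\le\frac12|A_k|$ for a fixed large $L$.

Test (3.1) with $v_k$ and use $(a(y_{\mathscr T})-a(0))v_k\ge0$. This gives

$$E(k')\le C\big(E(k)-E(k')\big)+C|A_k|^{1/2}E(k)^{1/2}.$$

By Young's inequality, $E(k')\le\vartheta E(k)+C|A_k|$ with a fixed $\vartheta<1$. Along the sequence $k_{j+1}=k_j'$, both $|A_{k_j}|$ and $E(k_j)$ therefore decay geometrically. Hence $y_{\mathscr T}\le\sup_jk_j\lesssim1$. The lower bound is symmetric. ∎

### 3.2. A posteriori error analysis for the semilinear equation

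Fix $M$ such that $\|y_u\|_{L^\infty}\le M-1$ and $\|Iy_u\|_{L^\infty}\le M-1$ for all $u\in\mathbb U_{ad}$ and all meshes. Define the clipped state and the excess set by

$$\check y:=\max\{-M,\min\{M,y_{\mathscr T}\}\},\qquad B:=\{|y_{\mathscr T}|>M\}.$$

The usual indicator is

$$\mathcal E_{st,T}^2:=h_T^2\|u-a(y_{\mathscr T})\|_T^2+h_T\|[\![\nabla y_{\mathscr T}\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2 .$$

The *clipped* indicator $\eta_{st,T}$ has $a(\check y)$ in place of $a(y_{\mathscr T})$. Equation (3.1) is not modified.

Write $y=y_u$ and $e_y=y-y_{\mathscr T}$. The choice of $M$ implies that, on $B$,

$$|e_y|\ge1,\qquad|Ie_y|\ge1+|y_{\mathscr T}-\check y|,\qquad y_{\mathscr T}\,Ie_y<0.\tag{3.3}$$

**Lemma 3.2 (state estimate).** *For every growth of $a$,*

$$\|\nabla e_y\|^2\lesssim\sum_T\min\{\mathcal E_{st,T},\eta_{st,T}\}\,\beta_T(y),\tag{3.4}$$

$$\int_B|a(y_{\mathscr T})-a(\check y)|\,|y_{\mathscr T}-\check y|\lesssim\|\nabla e_y\|^2.\tag{3.5}$$

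*Proof.* Let $s$ be a function that equals either $y_{\mathscr T}$ or $\check y$ on each element, and set

$$\langle R,v\rangle:=(u-a(s),v)-(\nabla y_{\mathscr T},\nabla v)=(\nabla e_y,\nabla v)+(a(y)-a(s),v).$$

Since $s$ lies between $y$ and $y_{\mathscr T}$, we have $\langle R,e_y\rangle\ge\|\nabla e_y\|^2$. By (3.1),

$$\langle R,Ie_y\rangle=(a(y_{\mathscr T})-a(s),Ie_y),\tag{3.6}$$

and the integrand is nonpositive by (3.3). Therefore $\|\nabla e_y\|^2\le\langle R,y-Iy\rangle$. Choose on each element the value of $s$ with the smaller indicator. Integration by parts and the trace inequality then give (3.4).

For $s=\check y$ we have $|a(y)-a(s)|\lesssim|e_y|$, so $|\langle R,Ie_y\rangle|\lesssim\|\nabla e_y\|^2$. Now (3.6) and (3.3) give (3.5). ∎

## 4. A semilinear optimal control problem

### 4.1. Optimality conditions

The adjoint state $p_u\in H_0^1(\Omega)$ solves $-\Delta p_u+a_y(y_u)p_u=y_u-y_\Omega$. The maps $u\mapsto y_u$ and $u\mapsto p_u$ are Fréchet differentiable from $L^2(\Omega)$ to $H_0^1(\Omega)$ and Lipschitz on bounded sets. The reduced cost $j(u)=J(y_u,u)$ has gradient $p_u+\nu u$; see [17, Chapter 4].

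On a bounded Lipschitz domain in two or three dimensions, $\|\nabla v\|_{L^3}\lesssim\|\Delta v\|$ for $v\in H_0^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ [10, Theorem 0.5]. Hence

$$\|\Delta y_u\|+\|\Delta p_u\|+\|p_u\|_{L^\infty}+\|\nabla p_u\|_{L^3}\lesssim1\qquad\forall u\in\mathbb U_{ad}.\tag{4.1}$$

In particular, these states and adjoint states form a precompact subset of $H_0^1(\Omega)$.

Let $\Pi$ be the pointwise projection onto $[\mathtt a,\mathtt b]$, and put

$$\mathsf r(u):=\|u-\Pi(-\nu^{-1}p_u)\|.$$

A control $\bar u$ is *stationary* if $\mathsf r(\bar u)=0$. We then write $\bar y=y_{\bar u}$ and $\bar p=p_{\bar u}$. Every local solution is stationary.

The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\mathtt a$, $v\le0$ where $\bar u=\mathtt b$, and $v=0$ where $\bar p+\nu\bar u\ne0$. The second order sufficient condition is

$$j''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{4.2}$$

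The next lemma is an instance of the familiar principle that such conditions imply strong metric subregularity; see [8] for this notion.

**Lemma 4.1 (error bound).** *Let $\bar u$ be stationary and satisfy (4.2). There is $\varepsilon_0>0$ such that $\|u-\bar u\|\lesssim\mathsf r(u)$ for all $u\in\mathbb U_{ad}$ with $\|u-\bar u\|\le\varepsilon_0$. The constant depends on $\bar u$.*

*Proof.* Otherwise there are $u_k\in\mathbb U_{ad}$ with $0<t_k:=\|u_k-\bar u\|\to0$ and $\mathsf r(u_k)=o(t_k)$. We may assume that $v_k:=(u_k-\bar u)/t_k\rightharpoonup v$. The derivative $P$ of $u\mapsto p_u$ at $\bar u$ is compact on $L^2(\Omega)$. Hence, in $L^2(\Omega)$,

$$v_k=t_k^{-1}\big[\Pi(-\nu^{-1}(\bar p+t_kPv))-\Pi(-\nu^{-1}\bar p)\big]+o(1).$$

The difference quotient converges strongly by dominated convergence, so $\|v\|=1$. Its pointwise limit shows that $v\in C_{\bar u}$ and that $v\in\{0,-\nu^{-1}Pv\}$ almost everywhere. Then $j''(\bar u)v^2=(\nu v+Pv,v)=0$, contrary to (4.2). ∎

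### 4.2. Finite element discretization

A *discrete stationary point* is a triple $(y_{\mathscr T},p_{\mathscr T},u_{\mathscr T})$ with the following properties. The state solves (3.1) with $u=u_{\mathscr T}$. The adjoint state $p_{\mathscr T}\in\mathbb V(\mathscr T)$ solves

$$(\nabla p_{\mathscr T},\nabla w)+(b\,p_{\mathscr T},w)=(y_{\mathscr T}-y_\Omega,w)\quad\forall w\in\mathbb V(\mathscr T),\qquad b:=a_y(y_{\mathscr T}).\tag{4.3}$$

Finally, $u_{\mathscr T}|_T=\Pi\big(-\nu^{-1}|T|^{-1}\int_Tp_{\mathscr T}\big)$. Every local solution of the discrete problem in [1] has these properties. Testing (4.3) with $p_{\mathscr T}$ gives

$$\|\nabla p_{\mathscr T}\|^2+(b\,p_{\mathscr T},p_{\mathscr T})\le C_\Omega\|y_{\mathscr T}-y_\Omega\|^2\lesssim1.\tag{4.4}$$

The indicators of [1] are $\mathcal E_{st,T}$, with $u=u_{\mathscr T}$, and

$$\mathcal E_{ad,T}^2:=h_T^2\|y_{\mathscr T}-y_\Omega-b\,p_{\mathscr T}\|_T^2+h_T\|[\![\nabla p_{\mathscr T}\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2,$$

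$$\mathcal E_{ct,T}:=\|u_{\mathscr T}-\Pi(-\nu^{-1}p_{\mathscr T})\|_T,\qquad\mathcal E_{ocp,T}^2:=\mathcal E_{st,T}^2+\mathcal E_{ad,T}^2+\mathcal E_{ct,T}^2.$$

Let $\eta_{ad,T}$ be $\mathcal E_{ad,T}$ with $a_y(\check y)$ in place of $b$, and put $\eta_{ocp,T}^2:=\eta_{st,T}^2+\eta_{ad,T}^2+\mathcal E_{ct,T}^2$. Omitting the index $T$ means taking the $\ell^2$ sum over the mesh. The error with respect to a stationary control is

$$\operatorname{err}(\bar u):=\|\nabla(\bar y-y_{\mathscr T})\|+\|\nabla(\bar p-p_{\mathscr T})\|+\|\bar u-u_{\mathscr T}\|.$$

## 5. A posteriori error analysis: Reliability estimates

For a discrete stationary point, put $y=y_{u_{\mathscr T}}$, $p=p_{u_{\mathscr T}}$, $e_y=y-y_{\mathscr T}$, and $e_p=p-p_{\mathscr T}$.

The coefficient $b$ may be arbitrarily large on $B$. We deal with this by cutting $Ip$ down to zero on $B$. The energy needed for the cut is controlled by the state error.

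**Lemma 5.1 (adjoint estimate).** *For every growth of $a$,*

$$\|\nabla e_p\|^2\lesssim\|\nabla e_y\|^2+\sum_T\min\{\mathcal E_{ad,T},\eta_{ad,T}\}\,\beta_T(p),\tag{5.1}$$

$$\int_Bb\,p_{\mathscr T}^2\lesssim\|\nabla e_y\|^2+\|\nabla e_p\|^2.\tag{5.2}$$

*Proof.* *Step 1: the cutoff.* For each vertex $z$, let $\zeta(z)=\min\{1,\|Ie_y\|_{L^\infty(\omega_z)}\}$. Let $q_{\mathscr T}\in\mathbb V(\mathscr T)$ have nodal values $\zeta(z)\,Ip(z)$. By (3.3), $q_{\mathscr T}=Ip$ on every element that meets $B$.

The values of $\zeta$ at two vertices of $T$ differ by at most the oscillation of $Ie_y$ on $\omega_T$. Inverse estimates thus give

$$\begin{aligned}\|\nabla q_{\mathscr T}\|_T&\lesssim\|Ip\|_{L^\infty}\|\nabla Ie_y\|_{\omega_T}+\|Ie_y\|_{L^\infty(\omega_T)}\|\nabla Ip\|_T\\&\lesssim\|\nabla Ie_y\|_{\omega_T}+\|Ie_y\|_{L^6(\omega_T)}\|\nabla Ip\|_{L^3(T)}.\end{aligned}$$

Square and sum over $T$. Hölder's inequality, the Sobolev embedding, and (4.1) yield $\|\nabla q_{\mathscr T}\|\lesssim\|\nabla e_y\|$.

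*Step 2: an energy inequality.* Put $r=y-y_\Omega-a_y(y)p_{\mathscr T}$ and

$$\langle R,w\rangle:=(r,w)-(\nabla p_{\mathscr T},\nabla w)=(\nabla e_p,\nabla w)+(a_y(y)e_p,w).$$

Then $\langle R,e_p\rangle\ge\|\nabla e_p\|^2$ and $|\langle R,w\rangle|\lesssim\|\nabla e_p\|\|\nabla w\|$.

The discrete function $w_{\mathscr T}=Ie_p-q_{\mathscr T}$ equals $-p_{\mathscr T}$ on $B$. Outside $B$ we have $|b-a_y(y)|\lesssim|e_y|$, while on $B$ we have $a_y(y)\lesssim1\le|e_y|$. By (4.3),

$$\begin{aligned}\langle R,w_{\mathscr T}\rangle&=(e_y,w_{\mathscr T})+((b-a_y(y))p_{\mathscr T},w_{\mathscr T})\\&\le-\int_Bb\,p_{\mathscr T}^2+C\int_\Omega|e_y|(1+|p_{\mathscr T}|)|w_{\mathscr T}|.\end{aligned}$$

By (4.4) and Step 1, the last integral is $\lesssim\|\nabla e_y\|(\|\nabla e_p\|+\|\nabla e_y\|)$. Since $e_p=(p-Ip)+q_{\mathscr T}+w_{\mathscr T}$, Young's inequality gives

$$\|\nabla e_p\|^2+\int_Bb\,p_{\mathscr T}^2\lesssim\|\nabla e_y\|^2+|\langle R,p-Ip\rangle|.\tag{5.3}$$

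The last term is $\lesssim\|\nabla e_p\|^2$ by (3.2). This proves (5.2).

*Step 3: the residual.* The function $r$ differs from the volume residual in $\eta_{ad,T}$ by at most $C|e_y|(1+|p_{\mathscr T}|)$, whose $L^2$ norm is $\lesssim\|\nabla e_y\|$. Outside $B$, the same holds for the volume residual in $\mathcal E_{ad,T}$.

If $T$ meets $B$, then (3.3) gives

$$h_T\le h_T\|Ie_y\|_{L^\infty(T)}\lesssim\|Ie_y\|_{L^d(T)}\lesssim\|\nabla e_y\|.$$

As $\|r\|\lesssim1$, it follows that $\|hr\|_B\lesssim\|\nabla e_y\|$. Integration by parts and (3.2) now yield

$$|\langle R,p-Ip\rangle|\lesssim\sum_T\min\{\mathcal E_{ad,T},\eta_{ad,T}\}\beta_T(p)+\|\nabla e_y\|\|\nabla e_p\|.$$

Insert this into (5.3) and absorb $\|\nabla e_p\|$ to obtain (5.1). ∎

**Theorem 5.2 (global reliability for every growth).** *Let $\bar u$ be stationary and satisfy (4.2), and let $\varepsilon_0$ be as in Lemma 4.1. Every discrete stationary point with $\|u_{\mathscr T}-\bar u\|\le\varepsilon_0$ satisfies*

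$$\operatorname{err}(\bar u)\lesssim\min\{\mathcal E_{ocp},\eta_{ocp}\}.$$

*The constant depends on $\bar u$, but not on $\|y_{\mathscr T}\|_{L^\infty}$.*

*Proof.* By (3.2), (3.4), and (5.1), $\|\nabla e_y\|+\|\nabla e_p\|\lesssim\min\{\mathcal E_{ocp},\eta_{ocp}\}$. Moreover,

$$\mathsf r(u_{\mathscr T})\le\mathcal E_{ct}+\nu^{-1}\|e_p\|,\tag{5.4}$$

so Lemma 4.1 bounds $\|\bar u-u_{\mathscr T}\|$. Finally, $\|\nabla(\bar y-y)\|+\|\nabla(\bar p-p)\|\lesssim\|\bar u-u_{\mathscr T}\|$. ∎

## 6. A posteriori error analysis: Efficiency estimates

The strength of the reaction relative to the diffusion, at the scale of the mesh, is measured by

$$K_{\mathscr T}:=\max_T\,h_T^2\operatorname*{ess\,sup}\big\{a_y(x,s):x\in T,\ |s|\le\|y_{\mathscr T}\|_{L^\infty(T)}\big\}.$$

Let $\mathscr P_{\mathscr T}$ be the $L^2$ projection onto discontinuous piecewise linear functions. Put $\operatorname{osc}(v)=\|h(v-\mathscr P_{\mathscr T}v)\|$ and $\operatorname{Osc}=\operatorname{osc}(\Delta\bar y)+\operatorname{osc}(\Delta\bar p)$.

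**Theorem 6.1 (global efficiency).** *For every stationary $\bar u$ and every discrete stationary point,*

$$\eta_{ocp}\lesssim\operatorname{err}(\bar u)+\operatorname{Osc},\qquad\mathcal E_{ocp}\lesssim\big(1+K_{\mathscr T}^{1/2}\big)\operatorname{err}(\bar u)+\operatorname{Osc}.\tag{6.1}$$

*If $d=2$, or if $d=3$ and $a$ has growth of order $m\le5$, then $K_{\mathscr T}\lesssim1$. If $d=3$ and $a$ has growth of order $m>5$, then $K_{\mathscr T}^{1/2}\lesssim h_{\min}^{-(m-5)/4}$.*

*Proof.* *Step 1: the clipped estimator.* For $v\in H_0^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ and any $v_{\mathscr T}\in\mathbb V(\mathscr T)$, the bubble function technique [18] gives

$$\|h\Delta v\|^2+\sum_Th_T\|[\![\nabla v_{\mathscr T}\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2\lesssim\|\nabla(v-v_{\mathscr T})\|^2+\operatorname{osc}(\Delta v)^2.$$

Apply this to $\bar y$ and $\bar p$. Since $\bar p$ is bounded and $|\bar y-\check y|\le|\bar y-y_{\mathscr T}|$, the clipped volume residuals differ from $-\Delta\bar y$ and $-\Delta\bar p$ by at most

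$$C\big(|\bar y-y_{\mathscr T}|+|\bar p-p_{\mathscr T}|+|\bar u-u_{\mathscr T}|\big).$$

Also, $\mathcal E_{ct}\le\|\bar u-u_{\mathscr T}\|+\nu^{-1}\|\bar p-p_{\mathscr T}\|$. This proves the first estimate.

*Step 2: the excess set.* The clipped and unclipped residuals differ only on $B$. By (3.5), (5.2), and (3.3),

$$\begin{aligned}\|h(a(y_{\mathscr T})-a(\check y))\|_B^2&\lesssim K_{\mathscr T}\|\nabla e_y\|^2,\\\|h\,b\,p_{\mathscr T}\|_B^2&\lesssim K_{\mathscr T}\big(\|\nabla e_y\|^2+\|\nabla e_p\|^2\big),\\\|a_y(\check y)p_{\mathscr T}\|_B&\lesssim\|e_yp_{\mathscr T}\|\lesssim\|\nabla e_y\|.\end{aligned}$$

Lipschitz dependence on the control gives $\|\nabla e_y\|+\|\nabla e_p\|\lesssim\operatorname{err}(\bar u)$. The second estimate follows.

*Step 3: the size of $K_{\mathscr T}$.* For $d=2$, use Lemma 3.1. For $d=3$, we have $\|y_{\mathscr T}\|_{L^\infty(T)}\lesssim h_T^{-1/2}\|y_{\mathscr T}\|_{L^6(T)}\lesssim h_T^{-1/2}$. Hence $K_{\mathscr T}\lesssim\max_Th_T^{(5-m)/2}$. ∎

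## 7. Convergence of the adaptive algorithm

Starting from a mesh $\mathscr T_0$ and a parameter $\theta\in(0,1)$, the adaptive loop repeats the following steps.

1. Compute any discrete stationary point $(y_i,p_i,u_i)$ on $\mathscr T_i$.
2. Mark elements by one of two rules.
   * *Maximum marking:* mark all $T$ with $\mathcal E_{ocp,T}^2>\theta\max_{T'}\mathcal E_{ocp,T'}^2$.
   * *Dörfler marking:* mark elements in decreasing order of their indicators until the squared indicators sum to at least $\theta\mathcal E_{ocp}^2$.
3. Bisect the marked elements and restore conformity by further bisections.

Algorithm 1 of [1] uses maximum marking with $\theta=1/2$ and longest edge bisection. If $\mathcal E_{ocp}=0$, the discrete triple is exact by (3.4), (5.1), and (5.4). We disregard this case.

The next proof follows the scheme of Morin, Siebert, and Veeser [14] and Siebert [16].

**Theorem 7.1 (convergence up to the critical exponent).** *Let $d=2$, or let $d=3$ and $a$ have growth of order $m\le5$. If the meshes $\mathscr T_i$ are uniformly shape regular, then*

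$$\inf\{\operatorname{err}(\bar u):\bar u\text{ stationary}\}\to0\qquad\text{as }i\to\infty.$$

*Proof.* *Step 1: compactness.* If $d=2$, enlarge $M$ according to Lemma 3.1. The arguments of $a$ and $a_y$ may then be clipped without changing the discrete equations. In both dimensions, the state operator is thus strongly monotone and Lipschitz on bounded subsets of $H_0^1(\Omega)$, and $v\mapsto a_y(v)$ is continuous from $L^6$ to $L^{3/2}$.

Take a subsequence with $u_i\rightharpoonup u$ in $L^2$, so that $u_i\to u$ in $H^{-1}$. The spaces $\mathbb V(\mathscr T_i)$ are nested. By Céa's lemma, $y_i$ converges in $H_0^1$ to the Galerkin solution in the closure of their union. The coefficients $a_y(y_i)$ then converge in $L^{3/2}$, so $p_i$ also converges in $H_0^1$. Hence $\{(y_i,p_i)\}$ is precompact in $H_0^1\times H_0^1$.

*Step 2: the largest indicator.* We have

$$\mathcal E_{ocp,T}\lesssim h_T+\|\nabla y_i\|_{\omega_T}+\|\nabla p_i\|_{\omega_T}+\|y_i\|_{L^6(T)}+\|p_i\|_{L^6(T)}.$$

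For $d=2$ this follows from Lemma 3.1. For $d=3$ it follows from $K_{\mathscr T_i}\lesssim1$ and $h_T^{-1}\|v\|_T\lesssim\|v\|_{L^6(T)}$. By Step 1, the right-hand side tends to zero with $h_T$, uniformly in $i$.

Only finitely many elements larger than a given size ever occur, and each is marked at most once. The size of the marked elements therefore tends to zero. Both rules mark an element with the largest indicator, so $\mu_i:=\max_T\mathcal E_{ocp,T}\to0$.

*Step 3: the error.* Fix $\delta>0$. By (3.2), density of smooth functions, and the precompactness noted after (4.1),

$$\sum_{h_T\le\delta}\big(\beta_T(y_u)^2+\beta_T(p_u)^2\big)\le\gamma(\delta)^2$$

for all $u\in\mathbb U_{ad}$ and all meshes, where $\gamma(\delta)\to0$ as $\delta\to0$.

In (3.4) and (5.1), use the clipped indicators where $h_T\le\delta$, noting that $\eta_{ocp}\lesssim1$. On the remaining $O(\delta^{-d})$ elements, use the bound $\mu_i$. Together with $\mathcal E_{ct,T}\lesssim h_T\|\nabla p_i\|_T$, this gives

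$$\|\nabla e_y\|^2+\|\nabla e_p\|^2\lesssim\gamma(\delta)+\mu_i\delta^{-d/2},\qquad\mathcal E_{ct}\lesssim\delta+\mu_i\delta^{-d/2}.$$

Let $i\to\infty$ and then $\delta\to0$. The left-hand sides tend to zero, and $\mathsf r(u_i)\to0$ by (5.4). Since $\{p_{u_i}\}$ is precompact, $\{u_i\}$ is precompact in $L^2(\Omega)$ and all its limit points are stationary. The assertion follows. ∎

## 8. Divergence beyond the critical exponent

Let $\Omega=(0,1)^3$ and $N\ge2$. The Kuhn mesh $\mathscr T_0$ consists of $N^3$ equal cubes, each cut into six tetrahedra around its diagonal in the direction $(1,1,1)$. Refinement is by longest edge bisection.

**Theorem 8.1 (divergence).** *Fix $N\ge2$, $\theta\in(0,1)$, $\mathtt a<\mathtt b$, and $y_\Omega\in L^2(\Omega)$. Consider either of the following cases.*

* **(P)** *$m>5$, $0<\sigma<(m-5)/4$, and $a(x,s)=c_+(x)s_+^m-c_-(x)s_-^m-f(x)$ with $0\le c_\pm\in C(\bar\Omega)$.*
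* **(S)** *$\sigma>0$ and $a(x,s)=c(x)\sinh s-f(x)$ with $0\le c\in C^\infty(\bar\Omega)$.*

*The coefficients and $f\in C_c^\infty(\Omega)$ can be chosen so that the following holds for every $\nu>0$, both marking rules, and every choice of discrete stationary points.*

1. *Only elements containing the origin are ever refined, and the meshes are uniformly shape regular.*
2. *$\|y_i\|_{L^\infty(\Omega)}\to\infty$ and $\mathcal E_{ocp}\gtrsim h_{\min}^{-\sigma}\to\infty$.*
3. *$\inf_i\inf_{u\in\mathbb U_{ad}}\|\nabla(y_u-y_i)\|>0$.*

*The same conclusions hold for the loop applied to (1.2) alone, with a fixed $u\in\mathbb U_{ad}$ and with $\mathcal E_{st}$ in place of $\mathcal E_{ocp}$.*

These nonlinearities satisfy (A.1)–(A.3). The error stays bounded, as does the oscillation of any fixed $L^2$ function. Efficiency therefore fails, and the exponent $(m-5)/4$ in Theorem 6.1 cannot be lowered.

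The idea is as follows. Strong absorption concentrated near one point of an edge makes the edge act as a lever: pushing one endpoint up pushes the other down. We place such levers on a chain of edges that shrink towards the origin, each with its fulcrum nearer the outer endpoint. The nodal values then alternate in sign and grow geometrically. Alternating nodal values also underlie the instability of the $L^2$ projection on strongly graded meshes [6].

### 8.1. The meshes

Put $H=1/N$ and, for $k\ge0$,

$$\Omega_k=[0,2^{-k}H]^3,\quad z_k=2^{-k}H(1,1,1),\quad P_k=2^{-k}H(1,0,0),\quad Q_k=2^{-k}H(1,1,0).$$

We call the six elements containing the origin *corner elements*. Up to a permutation of coordinates, repeated bisection of a corner element produces the corner elements

$$[0,P_k,Q_k,z_k]\to[0,P_k,Q_k,z_{k+1}]\to[0,P_k,Q_{k+1},z_{k+1}]\to[0,P_{k+1},Q_{k+1},z_{k+1}].$$

Indeed, the unique longest edges of the first three are $[0,z_k]$, $[0,Q_k]$, and $[0,P_k]$. All these edges contain the origin, so restoring conformity involves only corner elements. This process terminates, because the mesh is conforming whenever all six have been bisected equally often.

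Let $\mathbb T_*$ be the family of conforming meshes obtained in this way. It is uniformly shape regular. For $\mathscr T\in\mathbb T_*$, the vertices in $\Omega_0\setminus\partial\Omega$ are exactly $z_0,\dots,z_n$ for some $n=n(\mathscr T)$. Each corner element contains one of the six Kuhn tetrahedra of $\Omega_n$ and has diameter $\approx2^{-n}\approx h_{\min}$.

Let $\phi_0,\dots,\phi_n$ be the corresponding hat functions. They satisfy $|\nabla\phi_k|\lesssim2^k$. The function $\phi_k$ is supported in $\Omega_{k-1}$ if $k\ge1$, and vanishes on $\Omega_{k+1}$ if $k<n$. On the corner elements, $\phi_n(x)=2^nH^{-1}\min_lx_l$.

Let $\mathbb V'$ be the span of the other interior hat functions. Its members vanish on $\Omega_0$. We subtract from $\phi_0$ its $H_0^1$-orthogonal projection onto $\mathbb V'$, keeping the same name. This leaves $\phi_0$ unchanged on $\Omega_0$, and outside $\Omega_0$ it does not depend on $\mathscr T\in\mathbb T_*$. We obtain the orthogonal decomposition

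$$\mathbb V(\mathscr T)=\mathbb V'\oplus\mathbb W,\qquad\mathbb W=\operatorname{span}\{\phi_0,\dots,\phi_n\}.$$

### 8.2. The nonlinearity

Set

$$\kappa=\sqrt2,\qquad\tau=\frac\kappa{1+\kappa}\in\Big(\frac12,\frac35\Big),\qquad\xi_k=\tau z_k+(1-\tau)z_{k+1}.$$

Note that $\tau=\kappa(1-\tau)$. Fix a smooth radial $\psi\ge0$, supported in the unit ball and with integral one, and write $\psi_{x,r}=r^{-3}\psi((\cdot-x)/r)$. The construction has a large parameter $\Lambda$ and a small parameter $\varepsilon$, chosen in this order.

*Case (P).* Let $g(s)=|s|^{m-1}s$. Choose $q<1$ so close to one that

$$\rho:=\kappa q^3>1,\qquad q^{-6}\le4^\sigma,\qquad2^{(5-m)/2}\,4^\sigma q^{-3m}<1.\tag{8.1}$$

This is possible because $0<\sigma<(m-5)/4$. Put

$$\varepsilon_k=\varepsilon q^k,\qquad\tilde\varepsilon_k=\varepsilon^24^{-\sigma k/3}\le\varepsilon_k,\qquad\tilde\psi_k=\psi_{z_{k+1},\,\tilde\varepsilon_k2^{-k}}.$$

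*Case (S).* Let $g=\sinh$, $\rho=5/4$, $\varepsilon_k=\varepsilon^{(k+1)^2}$, and $\tilde\psi_k=0$.

In both cases $1<\rho<\kappa$, and hence $\rho\kappa<2$. Let $\psi_k=\psi_{\xi_k,\,\varepsilon_k2^{-k}}$. For small $\varepsilon$, the supports of $\psi_k$ and $\tilde\psi_k$ lie in $\Omega_k$. For $k<n$, the support of $\psi_k$ lies in the six elements around the edge $[z_k,z_{k+1}]$.

Choose a smooth $f_0\ge0$, supported in the interior of one element outside $\Omega_0$, with $(f_0,\phi_0)=\tau$. This is possible since $\phi_0>0$ near $z_0$. Define

$$a(x,s):=\Lambda\sum_{k\ge0}\frac{\kappa^{-k}}{g(\rho^k)}\Big(\psi_k(x)+\tilde\psi_k(x)\,\mathbf 1_{\{(-1)^ks>0\}}\Big)g(s)-\Lambda f_0(x).\tag{8.2}$$

The $\psi_k$ are the fulcrums. The term with $\tilde\psi_k$ attracts the marking when $n=k$ and switches off once $n>k$.

The function (8.2) has the form required in Theorem 8.1. In case (P), the maximum norm of the $k$th coefficient is at most

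$$C\Lambda\,\kappa^{-k}\rho^{-mk}8^k\tilde\varepsilon_k^{-3}=C\Lambda\varepsilon^{-6}\big(2^{(5-m)/2}4^\sigma q^{-3m}\big)^k,$$

so the series converge uniformly by (8.1). In case (S), the derivatives of order $l$ of the $k$th coefficient are bounded by $C_l\Lambda(\varepsilon_k2^{-k})^{-3-l}/\sinh(\rho^k)$. These bounds are summable in $k$ for every $l$.

### 8.3. The discrete states

In the next lemma, hidden constants are independent of $\Lambda$, $\varepsilon$, $k$, and $n$.

**Lemma 8.2 (geometric growth).** *Let $\Lambda$ and $1/\varepsilon$ exceed a sufficiently large constant. For every $\mathscr T\in\mathbb T_*$ and $u\in\mathbb U_{ad}$, the solution of (3.1) satisfies*

$$(-1)^ky_{\mathscr T}(z_k)\approx\rho^k\qquad(0\le k\le n),\tag{8.3}$$

$$(-1)^ky_{\mathscr T}\approx\rho^k\ \text{ and }\ (-1)^kg(y_{\mathscr T})\approx g(\rho^k)\ \text{ on }\operatorname{supp}\psi_k\qquad(0\le k\le n),\tag{8.4}$$

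$$(-1)^ky_{\mathscr T}<0\ \text{ on }\operatorname{supp}\tilde\psi_k\qquad(0\le k<n).\tag{8.5}$$

*Proof.* *Step 1: coordinates.* Outside $\Omega_0$, the function $a$ does not depend on $s$. Hence (3.1) splits into a linear problem in $\mathbb V'$ and the same nonlinear problem posed in $\mathbb W$. The latter has a unique solution, which coincides with $y_{\mathscr T}$ on $\Omega_0$.

For $w\in\mathbb W$ and $0\le k\le n$, put

$$v_k=(-1)^kw(z_k),\qquad\ell_k=(-1)^kw(\xi_k),\qquad F_k=g(\ell_k)/g(\rho^k).$$

Then

$$v_k=\frac{\ell_k}\tau+\frac{v_{k+1}}\kappa\quad(k<n),\qquad v_n=\frac{2\ell_n}{1+\tau}.\tag{8.6}$$

Thus $w\mapsto F$ is a homeomorphism from $\mathbb W$ onto $\mathbb R^{n+1}$. We shall find the solution in the box $\mathcal Q=[1/32,4]^{n+1}$.

*Step 2: properties inside the box.* Let $F\in\mathcal Q$. Since $g(s)/s$ increases for $s>0$, we have $\rho^k/32\le\ell_k\le4\rho^k$. From (8.6) and $\rho<\kappa$ we get $v_k\approx\rho^k$. The oscillation of $w$ on the support of $\psi_k$ or of $\tilde\psi_k$, $k\le n$, is therefore $\lesssim\varepsilon_k\rho^k$.

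For $s\ge\rho^k/64$ we have

$$\frac{g'(s)}{g(s)}\lesssim\rho^{-k}\ \text{ in case (P)},\qquad\frac{g'(s)}{g(s)}\lesssim1\ \text{ in case (S)}.\tag{8.7}$$

In case (S), $\varepsilon_k\rho^k\le\varepsilon$. In both cases, for small $\varepsilon$,

$$\tfrac12F_k\le(-1)^kg(w)/g(\rho^k)\le2F_k\qquad\text{on }\operatorname{supp}\psi_k.\tag{8.8}$$

For $k<n$, the value of $(-1)^kw$ at the center of $\tilde\psi_k$ is $-v_{k+1}$. Consequently $w$ satisfies (8.3)–(8.5).

*Step 3: the equations.* The functions $\chi_k=\sum_{j=0}^k(-\kappa)^j\phi_j$, $0\le k\le n$, form a basis of $\mathbb W$. We need a common zero of

$$G_k(F):=\Lambda^{-1}\big[(\nabla w,\nabla\chi_k)+(a(w)-u,\chi_k)\big].$$

For $F\in\mathcal Q$, the contributions to $G_k$ are the following.

* *Source.* It contributes exactly $-\tau$.
* *Diffusion and control.* We have $|(\nabla\phi_j,\nabla\phi_l)|\lesssim2^{-j}$ for $|j-l|\le1$, and these products vanish otherwise. Hence $|(\nabla w,\nabla\chi_k)|\lesssim\sum_j(\rho\kappa/2)^j\lesssim1$. Also $|(u,\chi_k)|\lesssim\sum_j(\kappa/8)^j\lesssim1$. The contribution is $O(\Lambda^{-1})$.
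* *The $\psi_j$ with $j<k$.* Here $\chi_k(\xi_j)=(-\kappa)^j(\tau-\kappa(1-\tau))=0$. Thus $|\chi_k|\lesssim\varepsilon_j\kappa^j$ on the support of $\psi_j$. By (8.8), the total contribution is $O(\sum_j\varepsilon_j)=O(\varepsilon)$.
* *The function $\psi_k$.* On its support, $\chi_k=(-\kappa)^k\phi_k$ and $\frac12\le\phi_k\le1$. By (8.8), the contribution lies in $[F_k/4,\,2F_k]$.
* *The $\tilde\psi_j$ with $j<n$.* They contribute nothing, by (8.5).
* *The $\psi_j$ with $j>k$ and the $\tilde\psi_j$ with $j\ge n$.* If $k<n$, then $\chi_k$ vanishes on their supports. If $k=n$, then $0\le\phi_n\le\frac{1+\tau}2=\phi_n(\xi_n)$ there, so $0\le(-1)^nw\le\ell_n$. Each term then lies in $[0,\kappa^{n-j}F_n]$, and their sum lies in $[0,6F_n]$.

Altogether,

$$\tfrac14F_k-\tau-C(\varepsilon+\Lambda^{-1})\le G_k(F)\le8F_k-\tau+C(\varepsilon+\Lambda^{-1}).$$

If $C(\varepsilon+\Lambda^{-1})\le1/4$, then $G_k<0$ on the face $F_k=1/32$ and $G_k>0$ on the face $F_k=4$. By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces has a zero in $\mathcal Q$. By uniqueness, this zero is the discrete solution, and Step 2 applies to it. ∎

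### 8.4. Proof of Theorem 8.1

Fix $\Lambda$ so large that Lemma 8.2 applies and

$$(u+\Lambda f_0,f_0)\ge1\qquad\forall u\in\mathbb U_{ad}.\tag{8.9}$$

Hidden constants may now depend on $\Lambda$, but not on $\varepsilon$ or $\nu$. Consider any discrete stationary point on any $\mathscr T\in\mathbb T_*$, and write $a^0=a+\Lambda f_0$.

*Step 1: elements away from the origin.* The energy bounds for (3.1) and (4.3) depend on $a$ only through $a(\cdot,0)=-\Lambda f_0$. Also, $\mathcal E_{ct}\le\mathtt b-\mathtt a$. Hence all parts of the estimator other than $\|h\,a^0(y_{\mathscr T})\|$ and $\|h\,b\,p_{\mathscr T}\|$ are $\lesssim1$.

Outside the corner elements, (8.5) shows that $a^0(y_{\mathscr T})$ and $b$ vanish except on the sets $D_k=\operatorname{supp}\psi_k$, $k<n$. There $h\approx2^{-k}$ and $\|\psi_k\|^2\approx\|\psi_k\|_{L^\infty}\approx8^k\varepsilon_k^{-3}$. By (8.4), (4.4), and $\kappa^2=2$,

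$$\|h\,a^0(y_{\mathscr T})\|_{D_k}^2\lesssim4^{-k}\kappa^{-2k}8^k\varepsilon_k^{-3}=\varepsilon_k^{-3},$$

$$\|h\,b\,p_{\mathscr T}\|_{D_k}^2\lesssim4^{-k}\|b\|_{L^\infty(D_k)}\lesssim\kappa^k\varepsilon_k^{-3}\sup_{D_k}\frac{g'(|y_{\mathscr T}|)}{g(|y_{\mathscr T}|)}.$$

Using (8.7) and summing over $k<n$, we obtain

$$\sum_{T\not\ni0}\mathcal E_{ocp,T}^2\lesssim\begin{cases}\varepsilon^{-3}q^{-6n}&\text{in case (P)},\\\kappa^n\varepsilon^{-3n^2}&\text{in case (S)}.\end{cases}\tag{8.10}$$

*Step 2: corner elements.* On a corner element $T$ we have $f_0=0$, and all summands of $a^0(y_{\mathscr T})$ have the same sign.

In case (P), (8.3) gives $(-1)^ny_{\mathscr T}\approx\rho^n$ on the support of $\tilde\psi_n$. Hence $|a^0(y_{\mathscr T})|\gtrsim\kappa^{-n}\tilde\psi_n$. In case (S), (8.4) gives $|a^0(y_{\mathscr T})|\gtrsim\kappa^{-n}\psi_n$.

By symmetry, $T$ carries one sixth of the squared norm of each of these radial functions. Since the control is bounded, for small $\varepsilon$ we get

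$$\mathcal E_{st,T}^2\gtrsim\begin{cases}\tilde\varepsilon_n^{-3}=\varepsilon^{-6}4^{\sigma n}&\text{in case (P)},\\\varepsilon_n^{-3}=\varepsilon^{-3(n+1)^2}&\text{in case (S)}.\end{cases}\tag{8.11}$$

*Step 3: marking.* By (8.1), and for small $\varepsilon$, the quotient of the right-hand sides of (8.10) and (8.11) is at most $\varepsilon^3$ for every $n\geq0$. We can therefore fix $\varepsilon$ such that, on every mesh of $\mathbb T_*$,

$$\sum_{T\not\ni0}\mathcal E_{ocp,T}^2\le\min\{\theta,1-\theta\}\,\min_{T\ni0}\mathcal E_{st,T}^2.$$

Maximum marking then selects only corner elements. So does Dörfler marking, because the corner indicators are the six largest and their squares sum to at least $\theta\mathcal E_{ocp}^2$. By induction, $\mathscr T_i\in\mathbb T_*$ for all $i$. This proves assertion 1.

Each step refines the mesh, and only finitely many meshes of $\mathbb T_*$ share a value of $n$. Hence $n(\mathscr T_i)\to\infty$, and assertion 2 follows from (8.3) and (8.11).

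*Step 4: the error.* On the support of $f_0$, the function $y_i$ is affine and $a=-\Lambda f_0$. For every $u\in\mathbb U_{ad}$, (8.9) gives

$$\|\nabla(y_u-y_i)\|\,\|\nabla f_0\|\ge(\nabla(y_u-y_i),\nabla f_0)=(u+\Lambda f_0,f_0)\ge1.$$

This proves assertion 3. For the state equation alone, omit the adjoint and control terms in Step 1. ∎

**Remark 8.3 (the control problem can be nondegenerate).** The nonlinearity does not depend on $\nu$. Let $L$ be the $L^2$-Lipschitz constant of $u\mapsto p_u$ on a bounded neighborhood of $\mathbb U_{ad}$, and take $\nu>L$. Then $u\mapsto\Pi(-\nu^{-1}p_u)$ is a contraction and $j''(u)v^2\ge(\nu-L)\|v\|^2$ on $\mathbb U_{ad}$. Divergence thus occurs for a strongly convex reduced problem with a single stationary control.

**Remark 8.4 (M-matrices).** The Kuhn mesh is nonobtuse, and the only new edges between interior vertices are the $[z_k,z_{k+1}]$. On an element containing such an edge, after scaling and permuting coordinates, the two hat functions are $x_1+x_3-1$ and $2(1-x_1)$. Their gradients have a negative inner product. All stiffness matrices in Theorem 8.1 are therefore M-matrices.

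### 8.5. Conclusions

* In three dimensions, five is the largest order of growth that by itself guarantees efficiency of $\mathcal E_{ocp}$ and convergence of the adaptive loop. Local reliability under (4.2) needs no growth condition.
* If a value of $M$ is known, there are two remedies. The clipped estimator $\eta_{ocp}$ satisfies the bounds of Theorems 5.2 and 6.1 for every growth, with the discretization unchanged. To guarantee convergence as well, one may replace $a(x,s)$ by $a(x,\pi(s))$, where $\pi$ is smooth, nondecreasing, equal to the identity on $[-M,M]$, and has a compactly supported derivative. This leaves the continuous problem unchanged and makes Theorem 7.1 applicable.
* Our counterexamples use coefficients that vanish on open sets and are adapted to the initial mesh. They do not decide the behavior for $x$-independent nonlinearities such as $y^7$, or for a fixed supercritical nonlinearity on sufficiently fine initial meshes.

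## References

1. A. Allendes, F. Fuica, E. Otárola, and D. Quero, *A posteriori error estimates for semilinear optimal control problems*, arXiv:1911.09628. All references are to the version of November 2019.
2. R. E. Bank, M. Holst, R. Szypowski, and Y. Zhu, *Finite element error estimates for critical growth semilinear problems without angle conditions*, arXiv:1108.3661.
3. R. Becker, M. Brunner, M. Innerberger, J. M. Melenk, and D. Praetorius, *Goal-oriented adaptive finite element method for semilinear elliptic PDEs*, arXiv:2112.06687.
4. R. Becker, M. Brunner, M. Innerberger, J. M. Melenk, and D. Praetorius, *Cost-optimal adaptive iterative linearized FEM for semilinear elliptic PDEs*, arXiv:2211.04123.
5. L. Chen, M. Holst, and J. Xu, *The finite element approximation of the nonlinear Poisson–Boltzmann equation*, SIAM J. Numer. Anal., 45 (2007).
6. M. Crouzeix and V. Thomée, *The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces*, Math. Comp., 48 (1987).
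7. L. Diening, T. Scharle, and E. Süli, *Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations*, arXiv:2004.09341.
8. A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.
9. M. Holst, J. A. McCammon, Z. Yu, Y. Zhou, and Y. Zhu, *Adaptive finite element modeling techniques for the Poisson–Boltzmann equation*, arXiv:1009.6034.
10. D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995).
11. J. Kraus, S. Nakov, and S. Repin, *Reliable numerical solution of a class of nonlinear elliptic problems generated by the Poisson–Boltzmann equation*, arXiv:1803.05668.
12. Y. Li, *Rate optimality of AFEM with maximum marking*, arXiv:2611.03387.
13. W. Liu and N. Yan, *A posteriori error estimates for control problems governed by nonlinear elliptic equations*, Appl. Numer. Math., 47 (2003).
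14. P. Morin, K. G. Siebert, and A. Veeser, *A basic convergence result for conforming adaptive finite elements*, Math. Models Methods Appl. Sci., 18 (2008).
15. L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990).
16. K. G. Siebert, *A convergence proof for adaptive finite elements without lower bound*, IMA J. Numer. Anal., 31 (2011).
17. F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.
18. R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.
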